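# Exact Joint Sampling in Seemingly Unrelated Regression at the Cost of Separate Regressions, with a Completeness Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Element-wise shrinkage priors allow arbitrary sparsity in a regression with $n$ observations, $p$ predictors and $q$ correlated responses, but they destroy the Kronecker structure of the posterior. The horseshoe sampler of Li, Datta, Craig and Bhadra (2019) therefore spends $O(n^2pq^3)$ operations on each joint draw of the coefficients, while $q$ separate regressions cost $O(n^2pq)$.

We give an algorithm that produces exactly the same draw. When the precision matrix follows its conditional posterior under an exponential prior on the diagonal, and the residual variances are bounded, its expected cost is $O(n^2pq+nq^3)$ up to one logarithm. This holds however collinear the responses are. With all dimensions of order $N$, the cost falls from $N^6$ to $N^4$.

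We also prove that the unrestricted problem is complete for sparse linear algebra. There are a fixed design and a fixed precision matrix such that, with suitable data and local scales, one draw solves any polynomially conditioned linear system with nearly $pq$ nonzero entries. A general sampler with cost $N^{4-\delta}$ would thus solve all such systems in subquadratic time. The hard precision matrix is built from triples of responses. Those built from pairs are always easy.

## 1. Introduction

In an expression quantitative trait loci (eQTL) study, the expression levels of many genes are regressed on many markers. The errors are correlated across genes, and Zellner (1962) showed that using this correlation improves efficiency. Li et al. (2019) developed a fully Bayesian version of this seemingly unrelated regression (SUR) model, called HS-GHS. It places a horseshoe prior on the coefficients and a graphical horseshoe prior on the error precision matrix. Its main limitation is computational, since the coefficient update costs $q^2$ times as much as treating the genes separately.

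Must joint modeling be this expensive? Later work has avoided the cost by changing the likelihood (Samanta, Khare and Michailidis, 2022) or by using a directed graph (Cao and Lee, 2025). The same question arises for large vector autoregressions. There, Carriero, Clark and Marcellino (2019) proposed reducing the joint draw from $N^6$ to $N^4$ operations, but Bognanni (2022) showed that their algorithm does not have the intended distribution. The correction (Carriero et al., 2022) updates one equation at a time and is no longer a joint draw.

This article gives three results on the cost of the joint draw.

1. An exact draw needs one set of separate regressions and an iterative correction. The correction is cheap if either the correlation matrix or the normalized precision matrix has no very small eigenvalue. It is also cheap for every walk-summable precision matrix.
2. The posterior itself keeps that eigenvalue from being too small. Consequently, with bounded residual variances and $q^2\lesssim np$, a joint draw costs the same as separate regressions, up to a logarithm.
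3. For unrestricted inputs, the draw is as hard as a general sparse linear system of size nearly $pq$. The Kronecker structure then gives no polynomial saving.

Section 2 states the problem and reviews earlier methods. Section 3 presents the algorithm, Section 4 bounds its cost under the posterior, and Section 5 gives the completeness theorem. Section 6 discusses limitations. Proofs are in the appendices.

## 2. Problem Formulation and Related Works in Structured Gaussian Sampling

Let $Y=XB+E$, where $X$ is $n\times p$ and the rows of $E$ are independent $\mathrm N_q(0,\Sigma)$, with $\Sigma=\Omega^{-1}$. Given the shrinkage parameters, the coefficients $\beta_{jk}$ are independent $\mathrm N(0,d_{jk})$. For the horseshoe $d_{jk}=\lambda_{jk}^2\tau^2$, but any positive values are allowed here. The *joint draw* is a sample from the density proportional to $\exp\{-\mathcal E(B)/2\}$, where

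$$
\mathcal E(B)=\operatorname{tr}\{(Y-XB)\,\Omega\,(Y-XB)'\}+\sum_{j,k}\beta_{jk}^2/d_{jk}. \tag{1}
$$

We assume that $X$ has rank $n\le p$. Otherwise one first expresses $X$ and $Y$ in an orthonormal basis of the column space of $X$, which changes (1) only by a constant. Put

$$
\Lambda_k=\operatorname{diag}(d_{1k},\dots,d_{pk}),\qquad K_k=X\Lambda_kX',\qquad K=\operatorname{diag}(K_1,\dots,K_q).
$$

The magnitudes of the inputs enter our bounds only through

$$
L=\log R,\qquad R=2+n+q+\|Y\|_F+\operatorname{tr}\Omega+\operatorname{tr}\Sigma+\operatorname{tr}K+\operatorname{tr}K^{-1}.
$$

We charge unit cost for real arithmetic, comparisons, square roots, exponentials, logarithms and standard univariate random draws. Matrix multiplication is classical. A draw is *exact* if its law is precisely the target law. Unmarked norms are Euclidean or spectral, and $C$ denotes an absolute constant that may change between occurrences.

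If $d_{jk}$ is a product of a row factor and a column factor, two eigendecompositions give a draw in $O(N^3)$ operations, where $N=\max(n,p,q)$. For general $d_{jk}$, Li et al. (2019) apply the method of Bhattacharya, Chakraborty and Mallick (2016) at cost $O(n^2pq^3)$. Factoring $\Sigma\otimes I_n+K$ instead costs $O(n^2pq+n^3q^3)$, which is still $N^6$. Running conjugate gradients to termination costs $N^5$.

Approximate draws can be obtained by perturbing the right-hand side of a linear system and stopping an iterative solver early (Papandreou and Yuille, 2010; Nishimura and Suchard, 2023). Maddox et al. (2021) use such perturbations for Kronecker-structured Gaussian processes. Gilavert, Moussaoui and Idier (2015) correct early stopping by a Metropolis step, which gives a valid transition but not an independent draw. We use the same perturbation with a different correction.

Our solvers are built from accelerated coordinate descent (Nesterov, 2012; Lee and Sidford, 2013) and the graph preconditioning that originated with Vaidya (see Spielman and Teng, 2014). Kyng et al. (2016) solve block diagonally dominant systems with blocks of constant size, whereas our blocks have size $n$.

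On the hardness side, Kyng and Zhang (2017) show that several small extensions of Laplacian systems are as hard as general ones. Here a further difficulty arises. Two sparse Kronecker factors have only $O(p+q)$ entries, so a system of size $pq$ must be encoded in the diagonal alone.

## 3. Proposed Sampling Algorithm

The likelihood depends on $B$ only through $f=\operatorname{vec}(XB)$. With $y=\operatorname{vec}(Y)$, its conditional posterior is

$$
f\sim \mathrm N(P^{-1}Vy,\;P^{-1}),\qquad V=\Omega\otimes I_n,\qquad P=V+K^{-1}. \tag{2}
$$

If $g\sim\mathrm N(Vy,P)$, then $P^{-1}g$ has this law. An iterative solver only approximates $P^{-1}g$, but it can determine which cell of a fine grid contains that point. We then resample inside the cell. Settling a discrete question by successive approximation follows the series method in Devroye (1986).

**Algorithm 1: The exact joint draw**

1. Form and factor each $K_k$. Factor $\Omega$ and compute $\Sigma$. Set $h=(2Rnq)^{-1/2}$.
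2. Set $g=Vy+g_1+g_2$, with independent $g_1\sim\mathrm N(0,V)$ and $g_2\sim\mathrm N(0,K^{-1})$.
3. Draw $U$ uniformly on $[0,h)^{nq}$, and partition $\mathbb R^{nq}$ into the cubes with vertices in $U+h\mathbb Z^{nq}$.
4. For $j=1,2,\dots$, use a solver from Appendix A to find $\hat f$ with $R\|P\hat f-g\|\le\epsilon_j=2^{-j}h/(2nq)$. Stop when $\hat f$ is more than $\epsilon_j$ from every face of its cube. Let $c$ be the center of that cube.
5. Draw independent $\xi_i\in[-h/2,h/2]$ with densities proportional to $\exp\{-(Pc-Vy)_i\xi_i\}$. Accept with probability $\exp(-\xi'P\xi/2)$, and otherwise repeat this step. Set $f=c+\xi$, with blocks $f_1,\dots,f_q$.
6. For each $k$, draw $b_k\sim\mathrm N(0,\Lambda_k)$ and return the column $B_k=b_k+\Lambda_kX'K_k^{-1}(f_k-Xb_k)$.

For a positive definite $Q$, let $a(Q)$ be the largest $a$ such that $Q\succeq a\operatorname{diag}(Q)$. Define

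$$
\alpha=\alpha(\Omega)=\max\{a(\Omega),\,a(\Sigma)\}.
$$

The matrix $\Omega$ is *walk-summable* if it remains positive definite when each off-diagonal entry is replaced by $-|\omega_{kl}|$ (Malioutov, Johnson and Willsky, 2006). Equivalently, $\Omega=\varepsilon I+H'H$ with $\varepsilon>0$ and at most two nonzero entries in each row of $H$. This class contains all forest models and all models with nonnegative partial correlations.

**Theorem 3.1.** *Algorithm 1 returns an exact draw from (1).*

*(1) For every input, its expected cost is*
$$
O\{n^2pq+q^3+\alpha^{-1/2}\,nq(n+q)L\}.
$$
*The value of $\alpha$ need not be known.*

*(2) If $\Omega$ is walk-summable, the expected cost can be made*
$$
O[\,n^2pq+q^3+\{nq^2+n^2q^{3/2}\log^3(2q)\}L\,].
$$
*This is $O(n^2pq+q^3)$ whenever $L=(n+q)^{o(1)}$.*

The proof is in Appendix A. The first two terms are the cost of the separate regressions and one factorization of $\Omega$. No sparsity or restricted eigenvalue condition is used.

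The quantity $\alpha$ involves only one end of the spectrum. In a factor model it is at least the smallest fraction of a response's variance that is idiosyncratic, even if the condition number is of order $q$. In the AR1 and Cliques designs of Li et al. (2019), it is at least $0.1$ and $0.25$, respectively.

The method also applies to the graphical horseshoe update, whose usual implementation costs $O(q^3)$ per column and $O(q^4)$ per sweep (Sagar et al., 2021).

**Corollary 3.2.** *After one $O(q^3)$ initialization, each column update of the graphical horseshoe can be drawn exactly at expected cost $O(\alpha^{-1/2}q^2L)$. Here $\alpha$ refers to the current $\Omega$, and $L$ to the inputs of that update.*

The proof is in Appendix B. Thus, while $\alpha$ stays bounded below, a whole HS-GHS iteration costs $O\{n^2pq+(n^2q+q^3)L\}$. Its transition kernel is unchanged.

## 4. Cost Bounds under the Posterior

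Theorem 3.1 leaves open whether collinear responses can make $\alpha$ too small for the algorithm to be useful. To study this we need a proper posterior.

The flat prior on $\omega_{kk}$ in Li et al. (2019) does not give one when $X$ has rank $n$. Restrict all shrinkage parameters to $[1,2]$, and take $|\omega_{kl}|\le1$ for $k\neq l$ and $\omega_{kk}\ge q$. On this set $\Sigma\preceq I$, so the marginal density $\mathrm N(y;0,\Sigma\otimes I_n+K)$ is bounded below by a positive number. The set has infinite prior mass.

We therefore follow Wang (2012) and give $\omega_{kk}$ a density proportional to $\exp(-\rho\omega_{kk}/2)$, with $\rho>0$. The posterior is now proper, because the likelihood is at most a constant times $\prod_k\omega_{kk}^{n/2}$. Writing $S=(Y-XB)'(Y-XB)$, the only change to the sampler is that $s_{kk}$ becomes $s_{kk}+\rho$. Given $B$ and all shrinkage parameters, $\Omega$ has density proportional to

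$$
|\Omega|^{n/2}\exp\Big[-\tfrac12\operatorname{tr}\{(S+\rho I)\Omega\}-\sum_{k<l}\frac{\omega_{kl}^2}{2\eta_{kl}^2\zeta^2}\Big],\qquad \Omega\succ0, \tag{3}
$$

where $\eta_{kl}$ and $\zeta$ are the graphical horseshoe scales. Let $\bar s=\max_k s_{kk}/n$ be the largest residual variance.

**Theorem 4.1.** *Fix any $Y$, $B$ and shrinkage parameters, and let $\Omega$ have density (3). Then*
$$
\mathrm E(1/\alpha)\le(2+\bar s/\rho)\,q(n+q+1).
$$
*Averaged over $\Omega$, the expected cost of the exact joint draw is*
$$
O\big\{(2+\bar s/\rho)^{1/2}\,(n^2pq+nq^3)\log R_0\big\},
$$
*where $R_0=2+n+q+\|Y\|_F+\operatorname{tr}K+\operatorname{tr}K^{-1}+\bar s+\rho+\rho^{-1}$.*

The proof is in Appendix C. The hypothesis on $\Omega$ holds in a stationary chain. The model need not be true, and the responses may be exactly collinear. For standardized responses, bounded $\bar s$ means only that the current $B$ fits within a constant factor of $B=0$.

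When $\bar s/\rho$ is bounded and the inputs have polynomial magnitude, the cost is $O(N^4\log N)$. Up to the logarithm, this is the cost that Carriero et al. (2019) sought for a joint draw. The one-sided nature of $\alpha$ matters here. Bounding the condition number by $q/\alpha$ and applying the usual conjugate gradient estimate would give only $N^{9/2}$.

## 5. Completeness for Sparse Linear Systems

One might hope that an algebraic identity gives the joint draw in $O(N^3)$ operations for all inputs, as it does for separable prior variances. The next theorem shows what this would entail.

**Theorem 5.1.** *Let $\nu_1,\nu_2\ge1$ and $\ell\ge\nu=\nu_1+\nu_2$ be integers. There are a design $X$ of full row rank, a precision matrix $\Omega=\varepsilon I+H'H$, and numbers $M_1,M_2\ge1$, all depending only on $(\nu_1,\nu_2,\ell)$, with the following properties.*

*(1) The dimensions satisfy $n\le p=O(2^{\nu_1}\ell^3)$ and $q=O(2^{\nu_2}\ell^3)$. The numbers $M_1$, $M_2$ and $1/\varepsilon$ are $2^{O(\ell)}$. Every row and column of $X$ and $H$ has $O(1)$ nonzero entries, all bounded. The nonzero entries in each row of $H$ are three ones.*

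*(2) Let $A$ be any invertible matrix with at most $2^{\nu-1}$ nonzero entries, all in $[-1,1]$, and $\|A^{-1}\|\le2^\ell$. Let $\|b\|\le1$. In $O(2^\nu\ell^6)$ operations one can construct data $Y$ and a set $\mathcal S$ of coefficient positions such that, whenever*
$$
d_{jk}\ge M_2^2\ \text{ on }\mathcal S,\qquad d_{jk}\le1\ \text{ off }\mathcal S,
$$
*a specified subvector $z$ of a draw from (1) satisfies*
$$
\Pr\big(\|z/M_1-A^{-1}b\|\le2^{-\ell}\big)\ge0.99.
$$

The proof is in Appendix D. The rows and columns of $B$ each carry a switching network, and their product can route about $pq$ values. The local scales set the switches. Only the pattern of large and small scales matters, so the result also covers spike-and-slab priors. The same proof applies to Zellner's generalized least squares estimator with the coefficients outside $\mathcal S$ excluded.

Call $Az=b$ a *sparse system of size $m$* if $A$ has $m$ nonzero entries in $[-1,1]$, $\|b\|\le1$ and $\|A^{-1}\|\le m^{O(1)}$. Solving it means attaining any prescribed inverse polynomial accuracy with probability at least $2/3$.

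**Corollary 5.2.** *Consider a sampler that is within total variation $1/4$ of (1) on all inputs with $R\le(pq)^{O(1)}$.*

*(1) If its cost is $N^{\theta+o(1)}$ with $\theta\ge2$, all sparse systems can be solved in $m^{\theta/2+o(1)}$ operations.*

*(2) If its cost is $(n^2pq+q^3)^{1+o(1)}$, they can be solved in $m^{9/5+o(1)}$ operations.*

In exact arithmetic, conjugate gradients solves a sparse system in $O(m^2)$ operations. The finite precision algorithm of Peng and Vempala (2021) has a larger exponent. We know of no subquadratic method; see Bafna and Vyas (2021) for related hardness hypotheses. An $O(N^3)$ joint draw would give exponent $3/2$.

Theorems 3.1 and 5.1 separate pairs from triples. With two nonzero entries per row of $H$, the cost $O(n^2pq+q^3)$ is attained. With three, attaining it would give exponent $9/5$. The hard matrix has the form of the Cliques design of Li et al. (2019), with overlapping triples and a small diagonal term.

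The reduction loses only logarithmic factors in size. For $X$ and $H$ as in Theorem 5.1, a draw is itself the solution of one system with $O(pq)$ nonzero entries:

$$
(\Omega\otimes X'X+\Lambda^{-1})\operatorname{vec}(B)=\operatorname{vec}\{X'(Y\Omega+Z_1H+\varepsilon^{1/2}Z_2)\}+\Lambda^{-1/2}z_3 .
$$

Here $\Lambda=\operatorname{diag}(\Lambda_1,\dots,\Lambda_q)$, and $Z_1,Z_2,z_3$ have independent standard normal entries.

## 6. Conclusions

The exact joint draw in a sparse SUR model can usually be made at about the cost of separate regressions, with the Gaussian likelihood and arbitrary sparsity patterns retained. Some control of $\Omega$ is needed for this, unless all sparse linear systems can be solved in subquadratic time. When $q^2\lesssim np$ and the residual variances are bounded, the posterior supplies that control.

These results concern one iteration in exact arithmetic. They do not bound the mixing time of the chain, and we report no timing experiments. Theorem 5.1 is a reduction, not an unconditional lower bound. It remains open whether the term $nq^3$ in Theorem 4.1 can be lowered to $q^3$, and whether completeness persists for a random design.

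## Appendix A. Derivation of Algorithm 1 and Proof of Theorem 3.1

### A.1 Exactness

The eigenvalues of $P$ lie in $[1/R,2R]$. Put $f^*=P^{-1}g$, which has law (2) and is independent of $U$. In Step 4,

$$
\|\hat f-f^*\|\le R\|P\hat f-g\|\le\epsilon_j,
$$

so the selected cube contains $f^*$. Each call to the solver uses fresh randomness, independent of $U$. Given $g$, the test at stage $j$ therefore fails with probability at most $2nq\epsilon_j/h=2^{-j}$. Hence Step 4 ends almost surely. Given $U$, it selects each cube with its probability under (2).

On the cube with center $c$, the density (2) at $c+\xi$ is proportional to $\exp\{-(Pc-Vy)'\xi-\xi'P\xi/2\}$. Step 5 is rejection sampling from this restricted density. Thus $f$ has law (2). Since $\xi'P\xi/2\le Rnqh^2/4=1/8$, the expected number of proposals is at most $e^{1/8}$.

Given $XB$, the posterior law of $B$ equals its prior law. Step 6 samples that law by the usual Gaussian conditioning formula. This proves exactness.

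### A.2 Reduction to a linear solver

Steps 1, 2 and 6 cost $O(n^2pq+nq^2+q^3)$, and $nq^2\le n^2q+q^3$. A product with $P$ costs $O\{nq(n+q)\}$.

Put $L_\epsilon=\log(R+\|g\|/\epsilon)$. Suppose that, after a setup costing $O(n^3q+q^3)$, a solver reaches $R\|P\hat f-g\|\le\epsilon$ at expected cost $O(TL_\epsilon)$, where $T\ge nq(n+q)$. Locating $\hat f$ on the grid by bisection is within this cost.

Given $g$, stage $j$ is reached with probability at most $2^{1-j}$. Also $\mathrm E\|g\|\le R^{C}$, so Jensen's inequality gives $\mathrm EL_{\epsilon_j}=O(L+j)$. Summing over $j$, Steps 3–5 cost $O(TL)$ in expectation. It remains to construct the solvers.

### A.3 The solver for Part (1)

Consider $\mathcal Ax=r$, where $\mathcal A=Q\otimes I_n+\operatorname{diag}(C_1,\dots,C_q)$ and $Q,C_k\succ0$. Let $M$ be block diagonal with blocks $M_k=Q_{kk}I+C_k$. If $0<a\le a(Q)$, then $\mathcal A\succeq aM$, because $a\le1$.

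Put $\vartheta=\sqrt a/q$ and start from $x=z=0$. One step of accelerated block coordinate descent chooses $k$ uniformly and sets

$$
w=\frac{x+\vartheta z}{1+\vartheta},\qquad x^+=w-\Delta,\qquad z^+=\tilde z-a^{-1/2}\Delta,\qquad \tilde z=(1-\vartheta)z+\vartheta w.
$$

Here $\Delta$ is zero outside block $k$ and equals $M_k^{-1}(\mathcal Aw-r)_k$ on that block. Once the $M_k$ are factored, a step costs $O(n^2+nq)$.

We include the standard convergence argument. Let $x^*=\mathcal A^{-1}r$, and put

$$
\phi(x)=\tfrac12\|x-x^*\|_{\mathcal A}^2,\qquad \Phi=\phi(x)+\tfrac a2\|z-x^*\|_M^2.
$$

We have $\phi(x^+)=\phi(w)-\frac12\|\Delta\|_M^2$. Expanding the second term of $\Phi^+$ cancels $\|\Delta\|_M^2$, so

$$
\mathrm E\Phi^+=\phi(w)-\vartheta\nabla\phi(w)'(\tilde z-x^*)+\tfrac a2\|\tilde z-x^*\|_M^2 .
$$

Now $\vartheta(\tilde z-x^*)=(1-\vartheta)(w-x)+\vartheta(w-x^*)$. By convexity and $\mathcal A\succeq aM$, the first two terms are at most $(1-\vartheta)\phi(x)-\frac{\vartheta a}2\|w-x^*\|_M^2$. Convexity of the squared norm then gives $\mathrm E\Phi^+\le(1-\vartheta)\Phi$.

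There are two systems of this form that determine $f^*$:

$$
(\Omega\otimes I+K^{-1})f^*=g,\qquad\text{and}\qquad(\Sigma\otimes I+K)x=V^{-1}g,\quad f^*=Kx .
$$

All matrices involved, and their inverses, have norm at most $2R$. By Markov's inequality, $Cqa^{-1/2}L_\epsilon$ steps with a valid $a$ give the required residual with probability at least $3/4$.

For $i=0,1,\dots$, run both systems afresh with $a=4^{-i}$ for this many steps, and stop when either residual passes. Once $4^{-i}\le\alpha$, at least one run uses a valid $a$. The cost doubles from trial to trial, while each such trial fails with probability at most $1/4$. We obtain $T=\alpha^{-1/2}nq(n+q)$, which proves Part (1).

### A.4 The solver for Part (2)

Let $\Omega^\circ$ have diagonal entries $\omega_{kk}$ and off-diagonal entries $-|\omega_{kl}|$. It is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Thus $\psi=(\Omega^\circ)^{-1}\mathbf 1$ is positive, and $\operatorname{diag}(\psi)\,\Omega\operatorname{diag}(\psi)$ is strictly diagonally dominant. Rescaling blocks preserves both the form of $P$ and errors in the $P$-norm. We may therefore assume that $\Omega$ is strictly diagonally dominant.

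Write $\Omega=\Omega_d-\Omega_-+\Omega_+$, where $\Omega_d$ is its diagonal and $\Omega_\pm$ are the positive and negative parts of the remainder. Following Gremban (1996), put

$$
\hat P=\begin{pmatrix}\Omega_d-\Omega_-&-\Omega_+\\-\Omega_+&\Omega_d-\Omega_-\end{pmatrix}\otimes I_n+\operatorname{diag}(K^{-1},K^{-1}).
$$

Then $\hat P(f,-f)=(Pf,-Pf)$. Orthogonal projection onto vectors $(f,-f)$ commutes with $\hat P$, so it suffices to solve with $\hat P$. Moreover $\hat P=\mathcal L\otimes I_n+\mathcal C$, where $\mathcal L$ is a graph Laplacian and $\mathcal C\succ0$ is block diagonal.

We apply two published results to each connected component.

* **Sparsification** (Spielman and Srivastava, 2011). Sample $O\{q\log(2q)\}$ edges with probabilities proportional to weight times effective resistance, and reweight them. With probability at least $1/2$, this gives a Laplacian satisfying $\mathcal L_1\preceq\mathcal L\preceq3\mathcal L_1$. Computing resistances and checking the inequalities costs $O(q^3)$, and we repeat until they hold.
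* **Low-stretch trees** (Abraham and Neiman, 2019). A weighted graph with $m$ edges and at most $2q$ vertices has a spanning tree of total stretch $O\{m\log^2(2q)\}$, computable within that many operations. Lengths are reciprocal weights, and the stretch of an edge is the length of its tree path divided by its own length.

Let $\mathcal L_2$ be the Laplacian of the resulting forest in $\mathcal L_1$. The Cauchy–Schwarz inequality along tree paths gives $\mathcal L_2\preceq\mathcal L_1\preceq\kappa\mathcal L_2$, with $\kappa=O\{q\log^3(2q)\}$. The matrices $P_i=\mathcal L_i\otimes I_n+\mathcal C$ inherit these inequalities:

$$
P_2\preceq P_1\preceq\kappa P_2,\qquad P_1\preceq\hat P\preceq3P_1.
$$

Eliminating leaves factors $P_2$ in $O(n^3q)$ operations. Each subsequent solve costs $O(n^2q)$. Chebyshev iteration of degree $O(\sqrt\kappa)$, preconditioned by $P_2$, applies a symmetric operator $Z$ with $\frac12P_1^{-1}\preceq Z\preceq P_1^{-1}$. Hence $\frac16\hat P^{-1}\preceq Z/3\preceq\hat P^{-1}$.

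The update $x\leftarrow x+Z(r-\hat Px)/3$ therefore contracts the error in the $\hat P$-norm by $5/6$. Each update costs $O(T)$ with $T=nq^2+n^2q^{3/2}\log^3(2q)$.

Finally, $n^3q+q^3$ is at least each of $n^3q$, $n^2q^{5/3}$ and $nq^{7/3}$. Treating $q\le n$ and $q>n$ separately gives

$$
nq^2+n^2q^{3/2}\le C(n+q)^{-1/6}(n^3q+q^3),
$$

which proves the last assertion. ∎

## Appendix B. Proof of Corollary 3.2

Let $\Omega_{-k}$ be $\Omega$ without row and column $k$, and allow $\rho\ge0$. The update draws a gamma variable $\gamma$ and a normal vector $\upsilon$. It sets the off-diagonal part of column $k$ to $\upsilon$ and puts $\omega_{kk}=\gamma+\upsilon'\Omega_{-k}^{-1}\upsilon$.

The precision of $\upsilon$ is $V=(s_{kk}+\rho)\Omega_{-k}^{-1}$ plus a positive diagonal matrix. Its law is (2) with block size one and $y=-V^{-1}s_{(-k)k}$. By Appendix A, it suffices to show that $\alpha(\Omega_{-k})\ge\alpha(\Omega)$, and that $V$ and a draw from $\mathrm N(0,V)$ are available in $O(q^2)$ operations.

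Clearly $a(\Omega_{-k})\ge a(\Omega)$. Suppose $\Sigma\succeq a\Sigma_d$, where $\Sigma_d=\operatorname{diag}(\Sigma)$. Inverting, restricting and inverting again gives

$$
\Omega_{-k}^{-1}\succeq a(\Sigma_d)_{-k}\succeq a\operatorname{diag}(\Omega_{-k}^{-1}),
$$

since conditioning reduces variances. This proves the first claim.

For the second, maintain $\Sigma$ and a square matrix $\Gamma$ with $\Gamma\Gamma'=\Sigma$. Put $u=\Gamma'e_k/\|\Gamma'e_k\|$ and $\Gamma_0=\Gamma(I-uu')$. Then

$$
\Gamma_0\Gamma_0'=\Sigma-\Sigma e_ke_k'\Sigma/\sigma_{kk},
$$

which is $\Omega_{-k}^{-1}$ padded with zeros. This supplies both $V$ and the draw.

Let $w$ have $k$th entry one and remaining entries $-\Omega_{-k}^{-1}\upsilon$. The updated covariance is $\Gamma_0\Gamma_0'+ww'/\gamma$. Since $\Gamma_0u=0$, it has square root $\Gamma_0+\gamma^{-1/2}wu'$. These rank-one updates cost $O(q^2)$. ∎

## Appendix C. Proof of Theorem 4.1

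With $\Sigma_d=\operatorname{diag}(\Sigma)$,

$$
\frac1\alpha\le\frac1{a(\Sigma)}=\|\Sigma_d^{1/2}\Omega\Sigma_d^{1/2}\|\le\sum_k\sigma_{kk}\omega_{kk}.
$$

Write $\Omega=t\Theta$, where $\operatorname{tr}\{(S+\rho I)\Theta\}=1$. Under (3), the density of $t$ given $\Theta$ is proportional to $t^{q(n+q+1)/2-1}e^{-t/2}$ times a nonincreasing function of $t$. So $t$ is stochastically smaller than a $\chi^2_{q(n+q+1)}$ variable. Since $S\succeq0$,

$$
\rho\,\mathrm E\operatorname{tr}\Omega\le\mathrm Et\le q(n+q+1). \tag{4}
$$

Fix $k$, let $\upsilon$ be the off-diagonal part of column $k$, and put $\gamma=\omega_{kk}-\upsilon'\Omega_{-k}^{-1}\upsilon=1/\sigma_{kk}$. The change of variables from $\omega_{kk}$ to $\gamma$ has unit Jacobian, and $|\Omega|=\gamma|\Omega_{-k}|$. Hence (3) factorizes. The variable $\gamma$ is independent of $(\upsilon,\Omega_{-k})$ and is gamma distributed with shape $n/2+1$ and rate $(s_{kk}+\rho)/2$. Therefore

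$$
\mathrm E\sigma_{kk}=\frac{s_{kk}+\rho}{n},\qquad
\mathrm E(\sigma_{kk}\omega_{kk})=1+\mathrm E(\sigma_{kk})\,\mathrm E(\omega_{kk}-\gamma)\le1+\Big(\bar s+\frac\rho n\Big)\mathrm E\omega_{kk}. \tag{5}
$$

Summing over $k$ and using (4) proves the bound on $\mathrm E(1/\alpha)$.

By (4) and (5), $\mathrm ER\le R_0^C$. Since $R\ge e$ and $\log^2$ is concave on $[e,\infty)$, we have $\mathrm EL^2=O(\log^2R_0)$. The Cauchy–Schwarz inequality bounds the mean of the last term in Theorem 3.1(1) by

$$
C(2+\bar s/\rho)^{1/2}\,nq^{3/2}(n+q)^{3/2}\log R_0 .
$$

The result follows from $n^{5/2}q^{3/2}=(n^3q)^{3/4}(nq^3)^{1/4}$ and $n\le p$. ∎

## Appendix D. Proofs of Theorem 5.1 and Corollary 5.2

### D.1 A layered circuit for $A$

Consider $J=2^\nu$ registers indexed by $(u,v)\in\{0,1\}^{\nu_1}\times\{0,1\}^{\nu_2}$. Number the bits $0,\dots,\nu-1$, starting with those of $u$. Let $(u^{(t)},v^{(t)})$ be the index obtained by flipping bit $t \bmod \nu$.

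Call a $J\times J$ matrix $T_t$ *admissible at time $t$* if every output has the form

$$
(T_tx)(u,v)=c\,x(u,\bar v)+\bar c\,x(u^{(t)},\bar v),\qquad \bar v\in\{v,v^{(t)}\},\quad c,\bar c\in\{0,\pm\tfrac12,\pm1\}. \tag{6}
$$

The choices may depend on $(u,v)$. Factorizations of sparse matrices into such butterfly layers appear in Dao et al. (2020). We need a version with finitely many coefficients and bounded partial products.

**Lemma D.1.** *Let $A$ be as in Theorem 5.1, let $r\ge1$ be an integer, and put $D=2\nu^2(2\nu+r+1)$. In $O(JD)$ operations one can find admissible $T_1,\dots,T_D$ and a matrix $\tilde A$ such that*
$$
\|\tilde A-A\|\le J^{1/2}2^{-r},\qquad T_D\cdots T_1(z,0)=(\tilde Az,0),\qquad \|T_t\cdots T_{s+1}\|\le2J\quad(s<t).
$$

*Proof.* We use the routing theorem of Beneš (1964) and Waksman (1968). Every permutation of $\{0,1\}^\nu$ is a product of $2\nu-1$ stages, each of which exchanges some pairs differing in one fixed bit. The stages can be found in $O(J\nu)$ operations.

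Each stage is admissible at a time that flips its bit, and the identity is always admissible. So a stage fits into $\nu$ consecutive times. At a time that flips bit $0$, we may also apply to each pair any $2\times2$ matrix with entries in $\{0,\pm\frac12,\pm1\}$.

It follows that in a *round* of $2\nu^2$ times we can permute the registers and apply such matrices to any chosen disjoint pairs. Use the following rounds.

1. In $\nu$ rounds, apply $(x,y)\mapsto(x,x)$, with $y$ an unused register, until every nonzero $a_{ij}$ has its own copy of $z_j$. This occupies at most $J/2$ registers.
2. Pair each copy with an unused register. In $r$ rounds apply $(x,y)\mapsto(x,(y+\delta x)/2)$, where $\delta\in\{0,\pm1\}$ runs through the signed binary digits of $a_{ij}$, least significant first. In the last round also set the first output to zero. The pair now holds $(0,\tilde a_{ij}z_j)$, with $|\tilde a_{ij}-a_{ij}|\le2^{-r}$.
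3. In $\nu$ rounds, apply $(x,y)\mapsto(x+y,0)$ to add the terms of each row.
4. In one round, move the sums to the first registers.

The circuit computes $\tilde Az$, and the Frobenius norm bounds $\|\tilde A-A\|$ as claimed.

Each round of type 1 or 3 has norm at most $\sqrt2$. Any consecutive rounds of type 2 act on each pair by a triangular matrix with entries in $[-1,1]$, so together they have norm at most $2$. All other factors are permutations. Every partial product thus has norm at most $2\cdot2^\nu$. ∎

Take $r=4\ell+2$, so that $D=O(\ell^3)$. Since $J\le2^\ell$, we have $\|\tilde A-A\|\le2^{-3\ell-2}$. Consequently

$$
\|\tilde A^{-1}\|\le2^{\ell+1},\qquad\|\tilde A^{-1}-A^{-1}\|\le2^{-\ell-1}. \tag{7}
$$

### D.2 The fixed design and precision matrix

Let $F$ have columns indexed by $(u,t)$, for $0\le t\le D$. For every $u$, every $1\le t\le D$ and every pair $(c,\bar c)$ allowed in (6), it has the row

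$$
e_{u,t}-c\,e_{u,t-1}-\bar c\,e_{u^{(t)},t-1}.
$$

Let $G$ have columns indexed by $(v,t)$, for $0\le t\le D$. For every $v$, every $1\le t\le D$ and every $\bar v\in\{v,v^{(t)}\}$, it has the row

$$
e_{v,t}+e_{\bar v,t-1}.
$$

Set $X=[F,\,I]$ and $H=[G,\,I]$. These matrices do not depend on $A$. They have the dimensions and sparsity in Part (1), and therefore $\|X\|,\|H\|\le C$.

For large absolute constants $C_1$ and $C_2$, put

$$
M_1=C_1\,8^\ell(Dpq)^{1/2},\qquad M_2=C_2\,4^\ell D^{1/2}M_1,\qquad\varepsilon=M_2^{-2}.
$$

This proves Part (1).

### D.3 Encoding the circuit in the local scales

For $x_0,\dots,x_D\in\mathbb R^J$, let $Z(x)$ have entry $x_t(u,v)$ in row $(u,t)$ and column $(v,t)$. Its entries with unequal time indices are zero. The entry of $FZ(x)G'$ in row $(u,t,c,\bar c)$ and column $(v,t,\bar v)$ is then

$$
x_t(u,v)-c\,x_{t-1}(u,\bar v)-\bar c\,x_{t-1}(u^{(t)},\bar v).
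$$

For each $(u,v,t)$ with $t\ge1$, call the position *active* whose $(c,\bar c,\bar v)$ is the choice made by $T_t$ in (6). Its entry equals $(x_t-T_tx_{t-1})(u,v)$. All other positions of $FZ(x)G'$ are *inactive*.

Partition the rows and columns of $B$ to match $X=[F,I]$ and $H=[G,I]$. Let $\mathcal S$ consist of:

* in the upper left block, the positions of $x_1,\dots,x_{D-1}$ and of the input $z$ in $x_0=(z,0)$;
* in the lower right block, all inactive positions.

A matrix supported on $\mathcal S$ has the form $B=\operatorname{diag}\{Z(x),\Xi\}$, with $x_D=0$ and with $\Xi$ zero at active positions. For such a matrix,

$$
XBH'=FZ(x)G'+\Xi .
$$

Let $\bar b=(b,0)\in\mathbb R^J$. Set $Y=[0,Y_1]$, where $Y_1$ equals $-M_1\bar b(u,v)$ at the active position of $(u,v,D)$ and is zero elsewhere. Then $YH'=Y_1$. The active entries of $(XB-Y)H'$ form the vectors

$$
\xi_t=x_t-T_tx_{t-1}\quad(1\le t<D),\qquad\xi_D=M_1\bar b-T_Dx_{D-1}.
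$$

Telescoping gives $M_1\bar b-T_D\cdots T_1x_0=\sum_{t=1}^DT_D\cdots T_{t+1}\xi_t$. By Lemma D.1, every $B$ supported on $\mathcal S$ therefore satisfies

$$
\|M_1b-\tilde Az\|\le2JD^{1/2}\,\|(Y-XB)H'\|_F . \tag{8}
$$

### D.4 Reading the solution from one draw

For our choice of $\Omega$,

$$
\mathcal E(B)=\|(Y-XB)H'\|_F^2+\varepsilon\|Y-XB\|_F^2+\sum_{j,k}\beta_{jk}^2/d_{jk}.
$$

Construct $B^*$ supported on $\mathcal S$ as follows. Take $z=M_1\tilde A^{-1}b$ and $x_t=T_tx_{t-1}$ for $1\le t<D$. Choose $\Xi$ to cancel $FZ(x)G'$ at the inactive positions. Then $(Y-XB^*)H'=0$.

By Lemma D.1 and (7), $\|x_t\|\le4^{\ell+1}M_1$. For large $C_2$, both $\|B^*\|_F$ and $\|Y-XB^*\|_F$ are therefore at most $M_2$. Hence $\min\mathcal E\le\mathcal E(B^*)\le2$.

For a draw $B$ from (1), the difference $\mathcal E(B)-\min\mathcal E$ has the $\chi^2_{pq}$ law. By Markov's inequality, $\mathcal E(B)\le102\,pq$ with probability at least $0.99$.

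On this event, let $B_{\mathcal S}$ be $B$ with its entries outside $\mathcal S$ set to zero. Since $d_{jk}\le1$ there, $\|B-B_{\mathcal S}\|_F^2\le\mathcal E(B)$. Thus

$$
\|(Y-XB_{\mathcal S})H'\|_F\le(1+\|X\|\|H\|)\,\mathcal E(B)^{1/2}\le C(pq)^{1/2}.
$$

The matrices $B$ and $B_{\mathcal S}$ have the same input $z$. By (7) and (8),

$$
\|z/M_1-\tilde A^{-1}b\|\le C\,4^\ell(Dpq)^{1/2}/M_1\le2^{-\ell-1}
$$

for large $C_1$. Adding the second bound in (7) gives the stated accuracy. Writing down the instance takes $O(pq+JD)=O(2^\nu\ell^6)$ operations. This proves Theorem 5.1. ∎

### D.5 Proof of Corollary 5.2

Choose $\nu$ with $2m\le2^\nu<4m$, and take $\ell=O(\log m)$ large enough for the conditioning and the desired accuracy. Set $d_{jk}=M_2^2$ on $\mathcal S$ and $d_{jk}=1$ elsewhere. Then $I\preceq K_k\preceq CM_2^2I$, so $R=m^{O(1)}$. One call to the sampler solves the system with probability at least $0.99-0.25>2/3$.

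For Part (1), take $\nu_1=\lfloor\nu/2\rfloor$, so that $N=m^{1/2+o(1)}$.

For Part (2), take $\nu_1=\lfloor2\nu/5\rfloor$. Then $n\le p=m^{2/5+o(1)}$ and $q=m^{3/5+o(1)}$, so $n^2pq+q^3\le m^{9/5+o(1)}$. ∎
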